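# The Distortion of Incentive-Compatible $b$-Matching with Submodular Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Caragiannis, Gkatzelis, and Homrighausen study the allocation of $m$ items to $n$ agents whose quotas sum to $m$, assuming that valuations are independent and each agent's favorite bundle is uniformly random. Their ordinal mechanism has the optimal distortion of $e/(e-1)$. It is Bayesian incentive compatible (BIC) for additive valuations, and it keeps its distortion for submodular valuations if the agents report honestly.

We show that these two guarantees cannot be merged, even by a mechanism that knows the distributions and sees each agent's ranking of all bundles. For monotone submodular valuations and every quota vector, an ordinal BIC mechanism that gives each agent either her whole favorite bundle or nothing is optimal within a factor of $2$. When all quotas equal $b$, the optimal distortion of ordinal BIC mechanisms tends to about $1.838$ for $b=2$ and $n\to\infty$. It is $(1+o(1))\,b/(2\ln b)$ when $b\to\infty$ and $b/\ln b=o(n)$, and it is $n/2+O(1)$ when $b\ge 3n\ln n$. If lying may gain an agent an $\varepsilon$ fraction of her favorite bundle's value, the optimum for $b\ge2$ is $\Theta(\min\{\varepsilon^{-1/2},b/\ln b,n\})$. In contrast, a truthful mechanism with cardinal reports and unrestricted computation has distortion $O(\log^3 n)$. Our lower bounds use distributions that are not symmetric in the items, which is necessary for any bound above $2$.

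## 1 Introduction

In a $\mathbf b$-matching problem, $m$ indivisible items are allocated to $n$ agents, and agent $i$ may receive up to $b_i$ of them, where $\sum_i b_i=m$. Course allocation is a typical application. Mechanisms for such problems are usually *ordinal*: they ask for comparisons and not for numerical values. The resulting loss in social welfare is measured by the *distortion*.

Caragiannis, Gkatzelis, and Homrighausen [CGH26] showed that this loss is small under a weak stochastic assumption. They require only *unbiased favorites* (UF): valuations are independent across agents, and the best bundle of $b_i$ items for agent $i$ is uniformly distributed. Their Random Survivors (RS) mechanism collects these bundles and delivers each requested item with probability at least $1-1/e$. This gives the optimal distortion of $e/(e-1)$ without knowledge of the distributions. They close with two separate observations. For additive valuations, RS is Bayesian incentive compatible (BIC). With honest reports, its distortion bound extends to submodular valuations.

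Applications call for both properties at once, since students are strategic and courses can be substitutes. RS does not provide both. Suppose that all quotas are $2$ and $n$ is large. An agent regards $g$ and $g'$ as substitutes, worth $1$ and $0.99$, and gets an extra $0.1$ from $h$. Reporting her favorite $\{g,h\}$ earns her about $0.70$, while hedging with $\{g,g'\}$ earns about $0.86$. This leads to our question:

> *How small can the distortion of an ordinal mechanism be under unbiased favorites, if it must be incentive compatible for submodular agents?*

### 1.1 Our Results

Throughout, valuations are monotone submodular and drawn from UF distributions. Our lower bounds apply to randomized mechanisms that know the distributions and receive rankings of all $2^m$ bundles. Our mechanisms are prior-independent.

**Optimal distortion bounds (Section 3).** Let $\lambda(\mathbf b)$ be the largest probability with which every agent can be promised her *entire* favorite bundle. We prove that the optimal distortion of ordinal BIC mechanisms lies between $1/(2\lambda(\mathbf b))$ and $1/\lambda(\mathbf b)$. Thus incentives make substitutes essentially as hard to allocate as perfect complements. For equal quotas $b$, we obtain sharp bounds.

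| Range | Optimal distortion of ordinal BIC mechanisms |
|---|---|
| $b=2$, $n\to\infty$ | $1.838\ldots+o(1)$ |
| $b\to\infty$, $b/\ln b=o(n)$ | $(1+o(1))\,b/(2\ln b)$ |
| $b\ge 3n\ln n$ | between $n/2-1/8$ and $n/2+1/3$ |

In every row, distortion $e/(e-1)$ is achievable if we drop BIC or restrict to additive valuations [CGH26].

**Approximate incentive compatibility (Section 4).** Suppose that lying may gain an agent up to an $\varepsilon$ fraction of the value of her favorite bundle. For equal quotas $b\ge2$, the optimal distortion is then $\Theta(\min\{\varepsilon^{-1/2},b/\ln b,n\})$. Even with $\varepsilon=0.1$, distortion $e/(e-1)$ cannot be achieved for all quota vectors.

**Cardinal mechanisms (Section 5).** For every quota vector, we give a mechanism without money that uses numerical reports, is truthful in expectation, and has distortion $O(\log^3 n)$. We make no claim about its running time. So ordinal information costs a factor of at most $1.582$ with honest agents, but can cost $\Omega(n/\log^3 n)$ with strategic ones.

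**Additional observations (Section 6).** For equal quotas and $n\ge b^2$, a lower bound of $\Omega(\sqrt{b/\ln b})$ holds even for gross substitutes. If the distributions are invariant under all permutations of the items, random serial dictatorship has distortion at most $2$.

### 1.2 Related Work

The closest work is [CGH26], from which we take the model and the device of rare, dominant values. To our knowledge, their $e/(e-1)$ was the best lower bound for our problem.

Previous results on BIC allocation under symmetric priors are largely positive. Dasgupta and Mishra [DM20] show that simultaneous eating mechanisms are ordinally BIC under the uniform prior. For additive agents, Gkatzelis, Psomas, Tan, and Verma [GPTV23] obtain fair BIC mechanisms under neutral priors. Halpern, Psomas, and Zhang [HPZ26] obtain near-optimal welfare from a BIC mechanism when there are many items with i.i.d. additive values.

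For preferences over bundles, Babaioff and Manaker Morag [BM24] characterize the deterministic mechanisms that are truthful, non-bossy, and neutral. Our lower bounds allow randomization, require only Bayesian truthfulness, and assume neither of the last two axioms. The argument is in the spirit of Gibbard's observation [Gib77] that a truthful lottery cannot move probability across an upper contour set shared by two rankings. We get a quantitative statement of this kind by adding two incentive constraints, as in cyclic monotonicity [Roc87].

Our cardinal mechanism uses the partial allocation idea of Cole, Gkatzelis, and Goel [CGG13]. Abebe, Cole, Gkatzelis, and Hartline [ACGH20] used that idea to separate cardinal from ordinal matching mechanisms with respect to Nash bargaining. Their ordinal lower bound holds even without incentives, whereas ours is caused by them.

To evaluate $\lambda$, we use the theorem of Karp and Sipser [KS81] and adapt Frieze's method for independent sets in random graphs [Fri90]. The constant $0.544\approx1/1.838$ also arises in contention resolution for matchings [NV23].

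## 2 Preliminaries

There are $n\ge2$ agents with positive integer quotas $\mathbf b=(b_1,\dots,b_n)$ and $m=\sum_i b_i$ items. We write $x_i=b_i/m$. A *matching* consists of disjoint bundles $M_1,\dots,M_n$ with $|M_i|\le b_i$. Items may stay unassigned.

Agent $i$ has a monotone submodular valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Her *favorite* $S_i$ is a most valuable bundle of $b_i$ items, and $v_i^*=v_i(S_i)$. If several bundles tie, her type specifies the favorite. In our lower bounds, favorites are unique. A distribution profile $\mathcal F$ is *UF* if the types are independent and each $S_i$ is uniform among the bundles of size $b_i$. We assume finite expected values.

An *ordinal mechanism* receives each agent's favorite and the weak order that her valuation induces on all bundles. It outputs a random matching. Let $\mathrm{SW}=\sum_i v_i(M_i)$, and let $\mathrm{OPT}$ be the maximum welfare of a matching. The distortion on $\mathbf b$ is the supremum of $\mathbb E[\mathrm{OPT}]/\mathbb E[\mathrm{SW}]$ over UF profiles.

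For $\varepsilon\in[0,1]$, a mechanism is *$\varepsilon$-BIC for $\mathcal F$* if no type $v_i$ in the support can gain more than $\varepsilon v_i^*$ in expectation by misreporting, when the others are truthful. BIC means $0$-BIC. Let $D_\varepsilon(\mathbf b)$ be the infimum distortion of ordinal mechanisms that are $\varepsilon$-BIC for all UF profiles. When all quotas equal $b$, we write $D_\varepsilon(n,b)$.

Up to an arbitrarily small loss, each of our lower bounds is witnessed by one finitely supported profile. It therefore also applies to mechanisms that know this profile and satisfy the incentive constraints only for it.

We use a standard sampling property (see, e.g., [Fei09]).

**Lemma 1.** *If $v$ is a monotone submodular valuation and a random set $R$ contains each item of $S$ with probability at least $p$, then $\mathbb E[v(R)]\ge p\,v(S)$.*

*Proof.* Order $S$, and let $a_g\ge0$ be the marginal value of $g$ given its predecessors. Then $\sum_{g\in S}a_g=v(S)$ and $v(R)\ge\sum_{g\in R\cap S}a_g$. Take expectations. ∎

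Since $\mathrm{OPT}\le\sum_i v_i^*$, a mechanism that gives every type expected value at least $c\,v_i^*$ has distortion at most $1/c$. All our upper bounds are proved this way.

## 3 Tight Bounds for Ordinal Mechanisms

Call a set of agents a *packing* if their favorites are pairwise disjoint. Define

$$\lambda(\mathbf b)=\min_w\ \mathbb E\Big[\max_{I\text{ a packing}}\ \sum_{i\in I}w_i\Big],\tag{1}$$

where $w$ ranges over probability vectors on $[n]$. By the minimax theorem, $\lambda(\mathbf b)$ is the largest number for which some randomized rule maps the favorites to a packing that includes each agent with at least that probability.

For equal quotas, the expression minimized in (1) is convex and symmetric in $w$, so the uniform vector is optimal. In that case $\lambda=\mathbb E[Z]/n$, where $Z$ is the size of a largest packing.

### 3.1 A Lower Bound for Every Quota Vector

**Theorem 2.** *For every $\mathbf b$, we have $D_0(\mathbf b)\ge 1/(2\lambda(\mathbf b))$. For equal quotas, $D_0(n,b)\ge n/(\mathbb E[Z]+1)$.*

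The construction has one special item $g$. On rare occasions, an agent whose favorite contains $g$ has an enormous value for it. An agent whose favorite $S$ avoids $g$ regards $g$ as an almost perfect replacement for all of $S$. We show that the second agent must receive $g$ or all of $S$ about as often as the first receives $g$. There is only one copy of $g$, so the mechanism has to deliver whole bundles.

The next lemma makes this precise. It includes the approximate version needed in Section 4.

**Lemma 3.** *Fix $\mathbf b$, a probability vector $w$, numbers $\delta_i\in(0,1]$, and $\gamma>0$. There is a finitely supported UF profile $\mathcal F$ such that every ordinal mechanism that is $\varepsilon$-BIC for $\mathcal F$ satisfies*

$$\frac{\mathbb E[\mathrm{SW}]}{\mathbb E[\mathrm{OPT}]}\le\sum_i w_i\Big(y_i+\frac{(2-\delta_i)\varepsilon}{\delta_i}\Big)+\max_i w_i+\gamma,
\qquad\text{where}\quad y_i=\mathbb E\Big[\Big(1-\frac{|S_i\setminus M_i|}{\delta_i b_i}\Big)^{+}\Big].$$

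*Proof.* Fix an item $g$ and a small $\eta\in(0,1/m)$.

*The distributions.* Consider agent $i$, and write $\delta=\delta_i$ and $\theta=1-\delta$. Draw a uniform set $S\subseteq[m]\setminus\{g\}$ of size $b_i$ and a uniform item $h\in S$. Define the additive functions

$$s(T)=\frac{|T\cap S|}{b_i},\qquad z(T)=2\cdot\mathbf 1[g\in T]+s(T)+\eta\,\frac{|T\cap(S\setminus\{h\})|}{b_i}.$$

Independently of $(S,h)$, the agent's valuation is

$$\begin{aligned}
v^{\rm hi}(T)&=z(T)+\frac{w_i}{\eta^2}\,\mathbf 1[g\in T]&&\text{with probability }\eta,\\
v^{\rm lo}(T)&=\min\{\theta,z(T)\}+\eta z(T)&&\text{with probability }x_i-\eta,\\
v^{\rm out}(T)&=\min\{1,\ \mathbf 1[g\in T]+s(T)\}+\eta s(T)&&\text{with probability }1-x_i.
\end{aligned}$$

The first valuation is additive. The others are sums of a budget-additive and an additive function. All three are therefore monotone submodular.

Both $v^{\rm hi}$ and $v^{\rm lo}$ induce the same weak order as $z$. For $v^{\rm hi}$, this is because $z$ already ranks all bundles containing $g$ above all others. For $v^{\rm lo}$, it is because $v^{\rm lo}$ is a strictly increasing function of $z$.

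The unique favorite of these two types is $(S\setminus\{h\})\cup\{g\}$, which is uniform among the bundles of size $b_i$ containing $g$. The unique favorite of $v^{\rm out}$ is $S$. The two cases have probabilities $x_i$ and $1-x_i$, so independent draws give a UF profile.

*The incentive constraints.* Fix $(S,h)$. Let $P$ be the distribution of the bundle $T$ that agent $i$ receives when she reports the order of $z$. Let $Q$ be its distribution when she reports the order of $v^{\rm out}$. Both average over the other agents and the mechanism's coins.

Put $u_t(T)=\min\{t,\mathbf 1[g\in T]+s(T)\}$. Since $z<4$,

$$0\le v^{\rm lo}-u_\theta\le5\eta,\qquad 0\le v^{\rm out}-u_1\le\eta.$$

The favorites of these two types are worth at most $\theta+4\eta$ and $1+\eta$, respectively. Each type could report the other's order, so

$$\mathbb E_P[u_\theta]\ge\mathbb E_Q[u_\theta]-\theta\varepsilon-9\eta,\qquad
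\mathbb E_Q[u_1]\ge\mathbb E_P[u_1]-\varepsilon-2\eta.$$

Adding these inequalities gives

$$\mathbb E_P[u_1-u_\theta]\le\mathbb E_Q[u_1-u_\theta]+(2-\delta)\varepsilon+11\eta.$$

The difference $u_1(T)-u_\theta(T)$ equals $\delta$ if $g\in T$, and equals $(s(T)-\theta)^+$ otherwise. Dividing by $\delta$, we obtain

$$P(g\in T)\le Q(g\in T)+\mathbb E_Q\Big[\Big(1-\frac{|S\setminus T|}{\delta b_i}\Big)^+\Big]+\frac{(2-\delta)\varepsilon+11\eta}{\delta}.\tag{2}$$

*Feasibility.* Let $c_i$ be the average of $P(g\in T)$ over $(S,h)$. This is the probability that agent $i$ receives $g$ given that her type is hi, and also given that it is lo. Write $c_i=x_ic_i+(1-x_i)c_i$, and bound the second term by averaging (2). Since an out type has favorite $S$, this yields

$$c_i\le\Pr[g\in M_i]+y_i+\frac{(2-\delta_i)\varepsilon+11\eta}{\delta_i}.\tag{3}$$

At most one agent receives $g$, so

$$\sum_i w_i\Pr[g\in M_i]\le\max_i w_i.\tag{4}$$

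*Welfare.* Apart from the terms $w_i/\eta^2$, all values are at most $4$. Hence $\mathbb E[\mathrm{SW}]\le\eta^{-1}\sum_i w_ic_i+4n$. Whenever exactly one agent has type hi, the optimum can give her $g$. Thus

$$\mathbb E[\mathrm{OPT}]\ge\sum_i\eta(1-\eta)^{n-1}\frac{w_i}{\eta^2}=\frac{(1-\eta)^{n-1}}{\eta}.$$

The ratio is therefore at most $(\sum_i w_ic_i+4n\eta)/(1-\eta)^{n-1}$. As $\sum_i w_ic_i\le1$, the lemma follows from (3) and (4) for sufficiently small $\eta$, chosen independently of the mechanism. ∎

*Proof of Theorem 2.* Apply Lemma 3 with $\varepsilon=0$, $\delta_i=1/b_i$, and a vector $w$ attaining (1). Then $y_i=\Pr[M_i=S_i]$. The agents who receive their favorites form a packing, so $\sum_i w_iy_i\le\lambda(\mathbf b)$. A single agent is always a packing, so $\max_i w_i\le\lambda(\mathbf b)$. Letting $\gamma\to0$ proves the first claim. For the second, take $w$ uniform, so that $\max_i w_i=1/n$. ∎

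### 3.2 The All-or-Nothing Mechanism

Fix a rule that selects a packing containing each agent with probability at least $\lambda(\mathbf b)$. The *All-or-Nothing* mechanism asks only for the favorites. It relabels the items by a uniformly random permutation and applies the rule to the relabeled bundles. Selected agents receive the bundles they reported, and the others receive nothing.

**Theorem 4.** *The All-or-Nothing mechanism is BIC for every UF profile and has distortion at most $1/\lambda(\mathbf b)$.*

*Proof.* Whatever agent $i$ reports, the relabeled bundles are independent and uniform. She is therefore selected with a probability $p_i\ge\lambda(\mathbf b)$ that does not depend on her report. Reporting $T$ earns $p_iv_i(T)$. This is maximized by $T=S_i$, which earns at least $\lambda(\mathbf b)v_i^*$. ∎

### 3.3 Equal Quotas

Theorems 2 and 4 give

$$\frac{n}{\mathbb E[Z]+1}\le D_0(n,b)\le\frac{n}{\mathbb E[Z]}.\tag{5}$$

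We also have $\mathbb E[Z]\ge n/(b+1)$. To see this, order the agents randomly and select each agent who precedes everyone whose favorite meets hers. Two favorites meet with probability at most $b/n$, so Jensen's inequality gives each agent a selection probability of at least $1/(b+1)$.

Thus (5) is asymptotically tight for every fixed $b$. For $b=1$ it recovers $e/(e-1)$. We now evaluate it for larger quotas.

**Theorem 5.**

1. *Let $\omega\approx0.5671$ solve $\omega=e^{-\omega}$. Then $\lim_{n\to\infty}D_0(n,2)=1/(2-2\omega-\omega^2)\approx1.838$.*
2. *If $b\to\infty$ and $b/\ln b=o(n)$, then $D_0(n,b)=(1+o(1))\,b/(2\ln b)$.*
3. *For all $n$ and $b$, we have $D_0(n,b)\le n/2+1/3$. If $b\ge3n\ln n$, then $D_0(n,b)\ge n/2-1/8$.*

*Proof. Part 1.* Here $Z$ is the matching number of $n$ independent uniform edges on $2n$ vertices. The expected number of repeated edges is less than one, so replacing repetitions by fresh edges changes $\mathbb E[Z]$ by at most one. By [KS81], a uniform graph with $N$ vertices and $N/2$ edges has expected matching number $(1-\omega-\omega^2/2+o(1))N$. Apply (5).

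*Part 2.* The probability that $k$ given agents form a packing is

$$p_k=\prod_{j=0}^{k-1}\prod_{t=0}^{b-1}\Big(1-\frac{jb}{m-t}\Big).$$

We have $j/n\le jb/(m-t)\le j/(n-1)$. Using $e^{-y/(1-y)}\le1-y\le e^{-y}$ gives

$$\exp\Big(-\frac{bk(k-1)}{2(n-k)}\Big)\le p_k\le\exp\Big(-\frac{bk(k-1)}{2n}\Big),\tag{6}$$

where the left inequality is for $k<n$.

Put $k_0=2n\ln b/b$. Our assumptions give $k_0\to\infty$ and $k_0=o(n)$. By (5), it suffices to show that $\mathbb E[Z]=(1+o(1))k_0$.

For $k\ge k_0+1$ and $b\ge16$, a union bound gives

$$\Pr[Z\ge k]\le\Big(\frac{en}{k}\,e^{-b(k-1)/(2n)}\Big)^k\le\Big(\frac{e}{2\ln b}\Big)^k\le2^{-k}.$$

Hence $\mathbb E[Z]\le k_0+2$.

For the other direction, fix $\xi\in(0,1)$ and let $k=\lfloor(1-\xi)k_0\rfloor$. Let $X$ count the packings of size $k$. Two sets of $k$ agents with $j$ common members are both packings with probability $p_k^2/p_j$. Indeed, given any disjoint favorites for the common members, the two completions succeed independently, each with probability $p_k/p_j$.

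By (6), we have $1/p_j\le a^j$ for $j\le k$, where

$$a=\exp\Big(\frac{bk}{2(n-k)}\Big)\le b^{1-\xi+o(1)}.$$

In particular, $ak/n\to0$. For a fixed set $I$ and a uniform set $J$, each of $k$ agents,

$$\frac{\mathbb E[X^2]}{\mathbb E[X]^2}\le\mathbb E\big[a^{|I\cap J|}\big]=\sum_{R\subseteq I}(a-1)^{|R|}\Pr[R\subseteq J]\le\Big(1+\frac{ak}{n}\Big)^k=e^{o(k)}.$$

Cauchy–Schwarz now gives $\Pr[Z\ge k]\ge e^{-o(k)}$.

We use the following inequality from [BLM00]. If $Z$ is the length of the longest subsequence of a sequence of independent random variables that has a given hereditary property, then

$$\Pr[Z\ge\mathbb E[Z]+t]\le\exp\Big(-\frac{t^2}{2\mathbb E[Z]+2t/3}\Big)\qquad(t>0).$$

Pairwise disjointness is hereditary. If $t=k-\mathbb E[Z]$ is positive, we obtain $e^{-o(k)}\le e^{-t^2/(2k)}$, so $t=o(k)$. Thus $\mathbb E[Z]\ge(1-o(1))k$. Since $\xi$ was arbitrary, Part 2 follows.

*Part 3.* In *random serial dictatorship* (RSD), the agents are ordered uniformly at random, and each takes a best bundle of her quota's size among the remaining items. This mechanism is ordinal and truthful.

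The first agent takes her favorite. Each favorite item of the second agent then remains with probability $1-1/n$. By Lemma 1, each type gets at least $\frac1n(2-\frac1n)v_i^*$. The distortion is at most $n^2/(2n-1)\le n/2+1/3$.

Conversely, $Z-1$ is at most the number of pairs of disjoint favorites. For $b\ge3n\ln n$, inequality (6) gives $\mathbb E[Z]\le1+\binom n2n^{-3}\le1+\frac1{2n}$. By (5), $D_0(n,b)\ge n/(2+\frac1{2n})\ge n/2-1/8$. ∎

## 4 Approximate Incentive Compatibility

We now show that the lower bound survives when agents ignore small gains, and we determine how quickly it weakens.

**Theorem 6.** *For all $n,b\ge2$ and $\varepsilon\in[0,1]$,*

$$D_\varepsilon(n,b)=\Theta\Big(\min\Big\{\frac1{\sqrt\varepsilon},\ \frac b{\ln b},\ n\Big\}\Big),$$

*with absolute implied constants. For $\varepsilon=0$, the first term is omitted.*

The lower bound rests on the fact that few agents can receive even most of their favorite items.

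**Lemma 7.** *Suppose that all quotas equal $b\ge2$, and let $\delta\in(0,1/2]$. For any mechanism and UF profile, the number $Y$ of agents with $|S_i\setminus M_i|<\delta b$ satisfies $\mathbb E[Y]\le2t_0+2$, where $t_0=\max\{8\delta n,\ 100\,n\ln b/b\}$.*

*Proof.* Fix an integer $t\ge t_0$. If $Y\ge2t$, there are disjoint sets $I$ and $J$, each consisting of $t$ such agents. Put

$$U=\bigcup_{i\in I}S_i,\qquad X=\sum_{j\in J}|S_j\cap U|.$$

The assigned bundles are disjoint, so $|U|\ge tb/2$ and

$$2t(1-\delta)b<\Big|\bigcup_{i\in I\cup J}S_i\Big|\le2tb-X.$$

Hence $X<2t\delta b\le t^2b/(4n)$.

Now fix $I$ and $J$, and condition on favorites of $I$ for which $|U|\ge tb/2$. Then $X$ is a sum of independent hypergeometric variables with total mean $\mu\ge t^2b/(2n)$. The Chernoff bound $\Pr[X\le\mu/2]\le e^{-\mu/8}$ holds for such sums [Hoe63]. The event above therefore has probability at most $e^{-t^2b/(16n)}\le b^{-6t}$.

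There are at most $(en/t)^{2t}\le b^{2t}$ choices of $(I,J)$, so $\Pr[Y\ge2t]\le16^{-t}$. Summing over $t$ gives $\mathbb E\lfloor Y/2\rfloor\le t_0+1/15$, and the lemma follows. ∎

*Proof of Theorem 6.* For the lower bound, use Lemma 3 with uniform $w$ and $\delta_i=\delta=\max\{\sqrt\varepsilon/2,1/b\}$. Since $\sum_i y_i\le\mathbb E[Y]$, Lemma 7 gives

$$\frac1{D_\varepsilon(n,b)}\le\frac{2t_0+3}{n}+\frac{2\varepsilon}{\delta}=O\Big(\sqrt\varepsilon+\frac{\ln b}{b}+\frac1n\Big).$$

For the upper bound, RSD has distortion $O(n)$. By Part 2 of Theorem 5, there is a constant $C$ such that $D_0(n,b)\le b/\ln b$ whenever $b\ge C$ and $n\ge Cb/\ln b$. If $b<C$, we use $D_0(n,b)\le b+1$. If $n<Cb/\ln b$, we use RSD. Thus $D_0(n,b)=O(b/\ln b)$ in all cases.

For $\varepsilon>0$, we use subsampling, as is standard in contention resolution. Invite each agent independently with probability $p=\sqrt\varepsilon/2$. An invited agent receives the items of her reported favorite that no other invited agent requests. Each such item is requested by another invited agent with probability at most $p$.

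By Lemma 1, truthful reporting earns at least $p(1-p)v_i^*$. No report earns more than $pv_i^*$. The mechanism is therefore $p^2$-BIC, hence $\varepsilon$-BIC, and its distortion is at most $1/(p(1-p))\le4/\sqrt\varepsilon$. ∎

Lemma 3 also gives an explicit bound for constant $\varepsilon$.

**Corollary 8.** *We have $\sup_{n,b}D_\varepsilon(n,b)\ge1/(1-\ln2+3\varepsilon)$. For $\varepsilon=0.1$, this exceeds $1.64>e/(e-1)$.*

*Proof.* Use Lemma 3 with uniform $w$ and $\delta_i=1/2$. Considering the agents who receive more than half of their favorite items gives

$$\frac1n\sum_i y_i\le\mathbb E\Big[\max_{I\subseteq[n]}\Big(\frac2m\Big|\bigcup_{i\in I}S_i\Big|-\frac{|I|}{n}\Big)\Big].$$

Fix $n$ and let $b\to\infty$. By Chebyshev's inequality, $|\bigcup_{i\in I}S_i|/m$ converges in probability to $1-(1-1/n)^{|I|}$ for each $I$. Now let $n\to\infty$. The right side tends to

$$\max_{\alpha\in[0,1]}\big(2(1-e^{-\alpha})-\alpha\big)=1-\ln2.$$

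Finally, $(2-\delta_i)/\delta_i=3$. ∎

## 5 A Truthful Cardinal Mechanism

Lemma 3 relies on the mechanism's inability to distinguish $v^{\rm hi}$ from $v^{\rm lo}$. With numerical reports, a much smaller distortion is possible. The idea is to place agents on levels, with a penalty for higher levels. With constant probability the other agents leave the highest level empty, and this limits the penalty that an agent can suffer.

Set $K=\lceil\log_2n\rceil$. Let $L$ be the least positive integer with $L!\ge16nK$, and put $p=1/(8KL)$.

A *plan* for a set $N$ of agents assigns each $i\in N$ a level $k_i\in\{0,\dots,K\}$. For each level, it specifies a lottery over matchings that serve only agents of that level. In this lottery, each agent must receive a nonempty bundle with probability at most $p$. The *score* of agent $i$ is

$$\sigma_i=\ln\frac{\mathbb E[v_i(M_i)]}{p\,v_i^*}-\frac{k_i}{K}\ \le\ -\frac{k_i}{K},$$

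where the expectation refers to the lottery of her level. Let $\Psi(N)$ be the maximum total score. It is attained by compactness, and it is finite because every agent can be given her favorite with positive probability.

The *Leveled Partial Allocation* (LPA) mechanism works as follows.

1. Collect the valuations and discard agents who report the zero function. Let $N$ be the remaining agents.
2. Find an optimal plan for $N$. Set $\pi_i=\Psi(N\setminus\{i\})-\sum_{j\ne i}\sigma_j$.
3. Choose a level uniformly at random and draw a matching from its lottery.
4. Let each agent $i$ of that level keep her bundle with probability $\exp(-k_i/K-\pi_i)$.

Deleting an agent from a plan leaves a plan for the others. Hence $\pi_i\ge0$, and the mechanism is well defined.

**Theorem 9.** *In LPA, truthful reporting maximizes an agent's expected value for all reports of the others. For every quota vector, its distortion over UF profiles is $O(\log^3n)$.*

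*Proof.* Fix an agent $i$ with $v_i^*>0$ and the reports of the others. Reporting zero earns nothing. Any other report earns

$$\frac{p\,v_i^*}{K+1}\exp\Big(\sigma_i+\sum_{j\ne i}\sigma_j-\Psi(N\setminus\{i\})\Big),\tag{7}$$

where the scores refer to the chosen plan and $\sigma_i$ is computed from her true valuation. Her report affects neither the set of plans nor $\Psi(N\setminus\{i\})$. Truthful reporting makes the mechanism maximize (7), which proves the first claim.

For the distortion, put $N'=N\setminus\{i\}$. For $j\in N'$, let $S_j'$ consist of the items of $S_j$ that belong to fewer than $L$ favorites of agents outside $\{i,j\}$. Given $j$'s type, each item of $S_j$ is excluded with probability at most $(\sum_\ell x_\ell)^L/L!=1/L!$. By Lemma 1 and Markov's inequality, the condition

$$v_j(S_j')\ge\Big(1-\frac1{8K}\Big)v_j^*\tag{8}$$

fails with probability at most $8K/L!\le1/(2n)$. Thus (8) holds for all $j\in N'$ with probability at least $1/2$. This event is independent of agent $i$'s type. We assume from now on that it occurs.

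Any set $A\subseteq N'$ can be served on one level as follows. Invite each member independently with probability $p$. Give an invited agent $j$ those items of $S_j'$ that lie in no other invited agent's favorite. Each item survives with probability at least $1-pL=1-1/(8K)$. By Lemma 1 and (8), agent $j$ obtains at least

$$p\Big(1-\frac1{8K}\Big)^2v_j^*\ge p\,e^{-1/(2K)}v_j^*.\tag{9}$$

Take an optimal plan for $N'$, and let $n_k$ count its agents on levels $k$ and higher. Their total score is at most $-(kn_k+n_{k+1})/K$. Moving them all to level $k$ and using (9) gives them total score at least $-(k+\frac12)n_k/K$, without affecting anyone else. Optimality implies $n_{k+1}\le n_k/2$. Since $n_0<2^K$, level $K$ is empty.

We may therefore place $i$ alone on level $K$ and give her $S_i$ with probability $p$, for a score of $-1$. Hence $\Psi(N)\ge\Psi(N')-1$, and (7) is at least $pv_i^*/(e(K+1))$. Accounting for the probability $1/2$, the distortion is at most $16eK(K+1)L=O(\log^3n)$. ∎

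## 6 Extensions and Open Problems

Restricting to gross substitutes does not restore constant distortion. The next theorem uses only additive functions and sums of an additive function and a uniform matroid rank function $T\mapsto\min\{k,|T\cap R|\}$. These are standard examples of gross substitutes. The proof is in Appendix A.

**Theorem 10.** *Suppose that all quotas equal $b\ge2$ and $n\ge b^2$. There is a finitely supported UF profile of gross substitutes valuations on which every ordinal BIC mechanism has $\mathbb E[\mathrm{OPT}]/\mathbb E[\mathrm{SW}]=\Omega(\sqrt{b/\ln b})$.*

Strengthening the distributional assumption does restore it.

**Observation 11.** *If each agent's distribution is invariant under all permutations of the items, then RSD with uniform tie-breaking has distortion at most $2$ for every quota vector.*

Indeed, given the order, the items taken before agent $i$ form a uniform set of the appropriate size, independent of $v_i$. Averaging over the order, each item remains with probability $1-(1-x_i)/2\ge1/2$, and Lemma 1 applies.

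Two questions remain open. Can a cardinal BIC mechanism achieve constant distortion for all UF profiles of submodular valuations? And can the bound for gross substitutes be raised from $\sqrt{b/\ln b}$ to $b/\ln b$?

## A Proof of Theorem 10

We may assume that $b$ is large. Put $q=\lceil\sqrt{b\ln b}\rceil$, and fix disjoint sets of items $G$ and $W$ with $|G|=b$ and $|W|=qn$. Let $\tau=1/\binom mb$, and take $0<\eta<\min\{\tau,1/b\}$. Below, $o(1)$ refers to $\eta\to0$ and is uniform over mechanisms.

*The distributions.* Each agent independently draws a uniform bundle $S\ne G$ of size $b$. Put

$$k=|S\cap W|,\qquad R=G\cup(S\cap W),\qquad z(T)=|T\cap R|+\eta|T\cap G|.$$

Her valuation is

$$\begin{aligned}
v^{\rm hi}(T)&=z(T)/\eta^2&&\text{with probability }\eta,\\
v^{\rm lo}(T)&=\min\{(k-1)^+,|T\cap R|\}+\eta z(T)&&\text{with probability }\tau-\eta,\\
v^{\rm out}(T)&=\min\{k,|T\cap R|\}+\eta|T\cap S|&&\text{with probability }1-\tau.
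\end{aligned}$$

The first two types order bundles lexicographically by $(|T\cap R|,|T\cap G|)$ and have unique favorite $G$. The third has unique favorite $S$. The profile is therefore UF.

*The incentive constraints.* Define $P$ and $Q$ as in Lemma 3. Adding the constraints between $v^{\rm lo}$ and $v^{\rm out}$ gives

$$P(|T\cap R|\ge k)\le Q(|T\cap R|\ge k)+o(1)$$

for $k\ge1$. For $k=0$ the inequality is trivial.

If $|T\cap R|\ge k$, then $T$ meets $G$ or contains $S\cap W$. Also, every feasible bundle satisfies $|T\cap R|\le k+b\cdot\mathbf 1[|T\cap R|\ge k]$. Hence

$$\frac{\mathbb E_P|T\cap R|}{b}\le\frac kb+Q(T\cap G\ne\emptyset)+Q(S\cap W\subseteq T)+o(1).\tag{10}$$

*Welfare.* The event that exactly one agent has type hi gives $\mathbb E[\mathrm{OPT}]\ge nb(1-\eta)^{n-1}/\eta$. The lo and out types contribute $O(nb)$ to the welfare. Thus $\mathbb E[\mathrm{SW}]/\mathbb E[\mathrm{OPT}]$ is at most the average of the left side of (10) over agents and sets $S$, plus $o(1)$.

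Let $Z_W$ be the largest number of agents whose sets $S_i\cap W$ are pairwise disjoint. At most $b$ agents receive an item of $G$, and at most $Z_W$ agents receive all of $S_i\cap W$. A uniform favorite contains $q$ items of $W$ in expectation. Conditioning on $S_i\ne G$ increases the expectation of a nonnegative variable by a factor of at most $1/(1-\tau)\le2$. Therefore

$$\frac{\mathbb E[\mathrm{SW}]}{\mathbb E[\mathrm{OPT}]}\le2\Big(\frac qb+\frac bn+\frac{\mathbb E[Z_W]}{n}\Big)+o(1).\tag{11}$$

*Bounding $Z_W$.* Fix $t$ agents, where $2\le t\le n$. A given item belongs to exactly two of their favorites with probability

$$\binom t2n^{-2}(1-1/n)^{t-2}\ge\frac{t^2}{11n^2}.$$

The membership indicators of independent uniform fixed-size subsets are negatively associated. Consequently, decreasing events on disjoint sets of these indicators hold together with probability at most the product of their probabilities [JP83]. The $t$ favorites are therefore pairwise disjoint within $W$ with probability at most $e^{-qt^2/(11n)}$.

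For $t\ge22n\ln q/q$, a union bound gives

$$\Pr[Z_W\ge t]\le\Big(\frac{en}{t}\,e^{-qt/(11n)}\Big)^t\le q^{-t}.$$

Hence $\mathbb E[Z_W]\le22n\ln q/q+1$. Substituting into (11), using $n\ge b^2$, and taking $\eta$ small gives $\mathbb E[\mathrm{SW}]/\mathbb E[\mathrm{OPT}]=O(\sqrt{\ln b/b})$. ∎
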